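\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype,float}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathcal Y}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Dsel}{\widetilde D}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Limits on Calibrating Out-of-Set Masses\\ in Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set guides a decision more precisely when it comes with an estimated probability for each label that it leaves out.
Decision-aware online conformal prediction (DCP) maintains such out-of-set masses for $K$ nested sets on $n\ge2$ labels.
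It requires the masses to vanish inside each set, to be monotone along the nesting, and to sum to at most one.
Its coverage error is $O(1/T)$ on every data stream, but it has no such guarantee for the masses.
We determine what any update rule can guarantee under these requirements.
Over arbitrary nested sets and labels, the smallest bound on the cumulative error of the masses that holds at all times is exactly $K\{(n-1)K+1\}/2$.
It would be $n/2$ without monotonicity, and $K/2$ without normalization.
At horizon $T$, the optimal bound has order $\min\{\sqrt T,KT^{1/3},nK^2\}$, up to a factor $\sqrt{\ln(eK)}$.
We also study the error accumulated at the levels that DCP selects.
On a three-label instance of DCP with its plug-in surrogate, the worst-case error is $\Omega(T)$ for every deterministic rule, and $\Omega(\sqrt T)$ for every randomized rule if the stream may react to past rounds.
Without monotonicity, a deterministic rule keeps this error at most $n/2$ per label.
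\end{abstract}

\tableofcontents

\section{Introduction}

Prediction sets are a convenient way to pass uncertainty from a predictor to a decision maker.
Coverage alone, however, does not say which labels occur when the set misses, and these may be the costly ones.
For instance, a flood warning system needs to know whether the misses are minor or major floods.

\citet{wang2026dcp} address this with \emph{Decision-Aware Online Conformal Prediction} (DCP).
At each round, DCP forms nested candidate sets at $K$ levels and attaches a mass to each label outside each set.
It computes a robust action at each level from these masses, and then selects a level.
Two feedback loops run alongside.
The first adjusts the sets, and keeps the number of misses within a constant of its target on every data stream.
The second adjusts the masses toward the observed counts.
The masses are then projected so that they vanish inside the sets, are monotone in the level, and sum to at most one.

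No guarantee is proved for the second loop, although its cumulative error stays small in the run shown in Figure~1(c) of that paper.
It is natural to expect the same $O(1/T)$ average error as for coverage.
For a single mass this is easy to obtain.
The difficulty is that the masses compete: raising one label at one level raises it at all later levels, and leaves less for the other labels.

We ask how well \emph{any} rule can calibrate masses that satisfy the three conditions.
We provide three types of results, for $n\ge2$ labels.

First, we find the exact worst-case cumulative error over arbitrary nested sets and labels.
It is $K\{(n-1)K+1\}/2$ (Proposition~\ref{prop:exact}).
An explicit deterministic rule attains it, so the rate $O(1/T)$ is achievable, and no randomized rule has a better constant.
Normalization alone costs $n/2$ and monotonicity alone costs $K/2$, but together they cost order $nK^2$.

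Second, we show that this rate takes a long time to appear.
Up to a factor $\sqrt{\ln(eK)}$, the optimal cumulative error at horizon $T$ has order $\min\{\sqrt T,KT^{1/3},nK^2\}$ (Proposition~\ref{prop:finite}).
Thus it grows like $\sqrt T$ until $T$ has order $K^4\min\{n,K\}^2$.
We also determine the logarithmic factor, except near this crossover.
For deterministic rules and a small enough offset step size, these lower bounds persist on the sets that DCP itself constructs, at the cost of one label and a constant factor in time (Proposition~\ref{prop:dcp-sets}).

Third, we consider the error at the selected levels, which is the quantity in the figure above.
On a three-label instance of DCP with its plug-in surrogate, every deterministic rule has a stream on which this error grows linearly (Proposition~\ref{prop:selected-lower}).
Against streams that react to the past, the optimal order for randomized rules on this instance is $\sqrt T$.
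If monotonicity is dropped, a deterministic rule keeps the error at most $n/2$ per label, for any surrogate (Proposition~\ref{prop:selected-upper}).

\subsection{Related Work}

{\bf Online conformal prediction.}
The coverage argument for DCP is that of \citet{gibbs2021adaptive}; see \citet{angelopoulos2025gradient} for a general treatment of such feedback.
\citet{ding2025calibrated} and \citet{liu2026blackbox} study coverage at several levels simultaneously, and \citet{gui2026cost} study the statistical cost of enforcing long-run coverage.
These works control the thresholds that define the sets.
We take the sets as given and control probabilities whose support changes from round to round.

{\bf Unbiased prediction and calibration.}
The closest general upper bound is due to \citet{noarov2025high}.
Their randomized forecasts have cumulative bias of order $\sqrt T$, up to logarithms, on each event in a given collection.
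Applied to the events that a label lies outside a set, this bounds the errors studied here.
Our results show when $\sqrt T$ is necessary, and give the optimal bound when it is not.
Our two upper bounds of order $\sqrt T$ use standard arguments \citep{blackwell1956,foster1998,hart2022}.
The use of a discontinuity against a deterministic forecaster goes back to \citet{oakes1985}.
Calibration conditional on the entire forecast is a different and much harder problem \citep{peng2025,fishelson2026}.

{\bf Balancing games.}
In the games of \citet{spencer1977} and \citet{barany1979}, one player presents a vector and the other chooses its sign.
B\'ar\'any showed that, for a finite collection of vectors, the reachable region is governed by the zonotope that they generate.
This idea underlies our exact bound.
The orders $n$ and $T^{1/3}$ that we obtain for a single level are familiar from the carpool problem \citep{fagin1983,ajtai1998} and the variable-processor cup game \citep{kuszmaul2021,kuszmaul2022}.
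Our proof of the $T^{1/3}$ bound follows the cup game practice of tracking sums of the largest coordinates.
In our problem, the forecaster moves before the outcome, may shift mass to later levels, and is judged on sums across levels.
To our knowledge, the resulting dependence on $K$ and the lower bounds for DCP are new.

\section{Problem setup}
\label{sec:setup}

\subsection{Out-of-set masses and their discrepancy}

Let $\Y=\{1,\ldots,n\}$ with $n\ge2$, and let $K\ge1$.
At round $t$, a \emph{controller} observes nested sets $C_t(1)\supseteq\cdots\supseteq C_t(K)$, and possibly side information such as predicted probabilities $\widehat p_t$.
It outputs masses $m_t(k,y)\ge0$, and then observes the label $y_t$.
The masses are \emph{admissible} if they satisfy the conditions imposed by the projection in DCP:
\begin{enumerate}[leftmargin=3em,itemsep=0.1em]
\item[(S)] \emph{Support:} $m_t(k,y)=0$ for $y\in C_t(k)$.
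\item[(M)] \emph{Monotonicity:} $m_t(k,y)$ is nondecreasing in $k$.
\item[(N)] \emph{Normalization:} $\sum_ym_t(k,y)\le1$ for every $k$.
\end{enumerate}
A controller is admissible if its masses always are.
The masses estimate the indicators $Z_t(k,y)=\1\{y_t=y,\ y\notin C_t(k)\}$.
Their \emph{discrepancy} is
$$
D_t(k,y)=\sum_{s=1}^t\{Z_s(k,y)-m_s(k,y)\},
\qquad
\|D_t\|=\max_{k,y}|D_t(k,y)|.
$$
The summands are the errors that DCP feeds back into its mass corrections.

A \emph{stream} is a sequence of sets, side information, and labels, fixed in advance.
We study
$$
R(T)=\inf_{\text{admissible controllers}}\ \sup_{\text{streams}}\ \E\max_{t\le T}\|D_t\|,
$$
where the expectation is over the controller's randomization.
For $R(\infty)$, the maximum is replaced by the supremum over all $t$.

Randomization does not change $R(T)$.
The three conditions are convex, so the mean masses of a randomized controller define a deterministic admissible controller.
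By Jensen's inequality, its discrepancy is no larger.
Against a deterministic controller, an adversary that chooses $y_t$ after seeing $m_t$ produces a fixed stream.
We use such adversaries to bound $R(T)$ from below.

\subsection{The sets and levels of DCP}
\label{subsec:dcp}

Some of our results concern the particular sets used by \citet{wang2026dcp}, which we now recall.
Fix a target $\alpha\in(0,1)$, a step size $\eta>0$, and a grid $0<\beta_1<\cdots<\beta_K<1$.
The history $H$ consists of some initial scores and the past scores $1-\widehat p_s(y_s)$.
With $q_t(k)$ its $\lceil(1-\beta_k)|H|\rceil$-th smallest element, the sets are
$$
C_t(k)=\{y:1-\widehat p_t(y)\le q_t(k)+b_t\}.
$$
The offset starts at $b_1=0$.
If level $k_t$ is selected, it is updated by $b_{t+1}=b_t+\eta(\1\{y_t\notin C_t(k_t)\}-\alpha)$.

Given a loss $\ell(a,y)$, the action $a_t(k)$ at level $k$ minimizes
\begin{equation}
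\ell_{\rm in}(a)+\sum_{y\notin C_t(k)}m_t(k,y)\,[\ell(a,y)-\ell_{\rm in}(a)]_+,
\qquad \ell_{\rm in}(a)=\max_{y\in C_t(k)}\ell(a,y).
\label{eq:action}
\end{equation}
The variant DCP[$J$] selects a level minimizing the plug-in loss $\sum_y\widehat p_t(y)\ell(a_t(k),y)$.
A tie goes to the smallest level when $b_t\ge0$, and to the largest when $b_t<0$.
The discrepancy at the selected levels is
$$
\Dsel_t(y)=\sum_{s=1}^t\{Z_s(k_s,y)-m_s(k_s,y)\}.
$$
Figure~1(c) of \citet{wang2026dcp} plots $\|\Dsel_t\|_1=\sum_y|\Dsel_t(y)|$.

\subsection{Increments across levels}
\label{subsec:cells}

Admissibility is easier to describe after taking differences in $k$.
Call a pair $(j,y)$ with $1\le j\le K$ a \emph{cell}, and add a \emph{null cell} $\circ$.
With $D_t(0,y)=m_t(0,y)=0$, set
$$
x_t(j,y)=D_t(j,y)-D_t(j-1,y),
\qquad
\mu_t(j,y)=m_t(j,y)-m_t(j-1,y),
$$
and $\mu_t(\circ)=1-\sum_{j,y}\mu_t(j,y)$.
Let $\theta_t(y)$ be the first level whose set excludes $y$, with $\theta_t(y)=\infty$ if there is none.

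The \emph{available} cells are $\circ$ and the cells $(j,y)$ with $j\ge\theta_t(y)$.
The masses are admissible exactly when $\mu_t$ is a probability vector on the available cells.
The \emph{active} cells are
$$
A_t=\{\circ\}\cup\{(\theta_t(y),y):\theta_t(y)\le K\}.
$$
The \emph{outcome cell} $o_t\in A_t$ is $(\theta_t(y_t),y_t)$ if $\theta_t(y_t)\le K$, and $\circ$ otherwise.
On the non-null cells, we then have
\begin{equation}
x_t=x_{t-1}+\1_{o_t}-\mu_t,
\qquad
D_t(k,y)=\sum_{j\le k}x_t(j,y),
\label{eq:dynamics}
\end{equation}
where $\1_c$ is the indicator vector of cell $c$.

\section{A minimax mass controller}
\label{sec:method}

Our controller records the past errors separately for each pair of cells that can be active together.

\subsection{Pairwise balances}

Call two distinct cells \emph{neighbors} if they belong to different labels or one of them is $\circ$.
Any two active cells are neighbors, and each non-null cell has
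$$
d=(n-1)K+1
$$
neighbors.
For each pair of neighbors, we maintain weights $\lambda(c,c')\in[0,1]$ with $\lambda(c,c')+\lambda(c',c)=1$.
We aim to preserve the identity
\begin{equation}
x_t(c)=\sum_{c'\text{ neighbor of }c}\{\lambda(c,c')-\tfrac12\}
\qquad\text{for every }c\ne\circ.
\label{eq:invariant}
\end{equation}
The masses must therefore be chosen so that, whichever label occurs, the new error can be absorbed by the weights between active cells.

\subsection{Algorithm}

Algorithm~\ref{alg:main} achieves this by placing the mass on the active cells with the largest total weight against the other active cells.
We show in Appendix~\ref{app:algorithm} that its update step is always feasible.

\begin{algorithm}[H]
\caption{\footnotesize Pairwise balance controller}
\label{alg:main}\footnotesize
\begin{algorithmic}[1]
\STATE Initialize $\lambda(c,c')=1/2$ for all neighbors $c,c'$.
\FOR{$t=1,2,\ldots$}
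\STATE Observe the sets, and compute $\sigma(c)=\sum_{c'\in A_t\setminus\{c\}}\lambda(c,c')$ for $c\in A_t$.
\STATE Find $\tau\in\mathbb R$ with $\sum_{c\in A_t}[\sigma(c)-\tau]_+=1$.
\STATE Set $\mu_t(c)=[\sigma(c)-\tau]_+$ on $A_t$ and $\mu_t=0$ elsewhere. Output $m_t(k,y)=\sum_{j\le k}\mu_t(j,y)$.
\STATE Observe $y_t$. Replace the weights between cells of $A_t$ by weights whose totals are $\sigma-\mu_t+\1_{o_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Computational cost.}
The controller stores $O(n^2K^2)$ weights.
Each round requires sorting at most $n+1$ numbers and solving a linear feasibility problem in $O(n^2)$ variables.

\section{Theoretical analysis}
\label{sec:theory}

We now state our results, with proofs in Appendix~\ref{app:proofs}.
Except in Corollary~\ref{cor:variants}(ii), each label is observed before the next round.

\subsection{The optimal bound at all levels}

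Algorithm~\ref{alg:main} is optimal at every level and label simultaneously.

\begin{proposition}[Exact minimax discrepancy]
\label{prop:exact}
Let $n\ge2$, $K\ge1$, and $d=(n-1)K+1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.1em]
\item Algorithm~\ref{alg:main} is admissible, and $|D_t(k,y)|\le kd/2$ on every stream, for all $t,k,y$.
\item Suppose that a deterministic admissible controller keeps $\|D_t\|$ bounded uniformly over streams and times. Then, for every $(k,y)$, no interval of length less than $kd$ contains the values of $D_t(k,y)$ for all streams and all $t\ge0$.
\item We have $\lim_{T\to\infty}R(T)=R(\infty)=Kd/2$.
\end{enumerate}
\end{proposition}

The lower bound treats the cells of the other labels as marks on a ruler.
Each of the $k$ cells that make up $D_t(k,y)$ can be set against each of its $d$ neighbors.
The adversary arranges that each of these $kd$ pairs forces one more unit of range.

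The next corollary separates the effects of the three conditions.
It also covers delayed labels, which arise in all four experiments of \citet{wang2026dcp}.

\begin{corollary}
\label{cor:variants}
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.1em]
\item If (M) is dropped, then $R(\infty)=n/2$. If (N) is dropped, then $R(\infty)=K/2$. If (S) is dropped, then $R(\infty)\le1$.
\item If $y_t$ is revealed just before round $t+\kappa+1$, for an integer $\kappa\ge0$, then the minimax discrepancy at horizon $(\kappa+1)T$ is $(\kappa+1)R(T)$. Over an infinite horizon, it is $(\kappa+1)Kd/2$.
\end{enumerate}
\end{corollary}

For example, the grid of \citet{wang2026dcp} has $K=29$.
With four labels and no delay, the optimal bound is $1276$.
It falls to $14.5$ without normalization, and to $2$ without monotonicity.

\subsection{Finite horizons}

The bound $Kd/2$ is informative only for long streams.
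To describe shorter ones, let
$$
\Lambda=\min\{K^3,Kd\},
$$
which has order $K^2\min\{n,K\}$.

\begin{proposition}[Minimax discrepancy at horizon $T$]
\label{prop:finite}
For all $n\ge2$, $K\ge1$, and $T\ge1$,
\begin{equation}
\frac1{20}\min\{\sqrt T,\ KT^{1/3},\ Kd\}
\le R(T)\le
\min\Big\{T,\ 4\sqrt{T\ln(eK)},\ 2KT^{1/3},\ \frac{Kd}2\Big\}.
\label{eq:finite}
\end{equation}
Moreover, for every $\epsilon\in(0,1]$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that
\begin{equation}
R(T)\ge c_\epsilon\min\{T,\sqrt{T\ln(eK)}\}
\qquad\text{whenever }T\le\Lambda^{2-\epsilon}.
\label{eq:log}
\end{equation}
\end{proposition}

Thus $R(T)$ has order $\min\{T,\sqrt{T\ln(eK)}\}$ for $T\le\Lambda^{2-\epsilon}$, and order $\min\{KT^{1/3},nK^2\}$ for $T\ge\Lambda^2$.
Between these horizons, our bounds differ by a factor of order at most $\sqrt{\ln(eK)}$.
The cube-root regime occurs when there are more labels than levels, for $T$ between $K^6$ and about $(nK)^3$.

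The adversary in these bounds chooses arbitrary nested sets, whereas the sets of DCP are constrained by a score history and by the coverage update.
This gives little protection.
Define
$$
\varrho=\min\{\beta_1,1-\beta_K\},
\qquad
\Gamma=\lceil1/\varrho\rceil+\lceil1/\alpha\rceil+\lceil1/(1-\alpha)\rceil+1,
$$
and write $R_{n-1}$ for the minimax discrepancy with $n-1$ labels.

\begin{proposition}[Lower bound on the sets of DCP]
\label{prop:dcp-sets}
Let $n\ge3$ and $\eta<1/(2n)$.
There is an initial score history with the following property.
For every deterministic admissible controller, every deterministic rule for selecting the level, and every $T\ge\Gamma$, there are predicted probabilities and labels for which the sets of Section~\ref{subsec:dcp} give
$$
\max_{t\le T}\|D_t\|\ge R_{n-1}(\lfloor T/\Gamma\rfloor).
$$
\end{proposition}

\subsection{Discrepancy at the selected levels}

Calibration at every fixed level does not imply calibration at the selected levels, because the selection depends on the masses.
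We next show that a deterministic admissible controller cannot always overcome this dependence.
The losses are those of the three-label example in the appendix of \citet{wang2026dcp}.

\begin{proposition}[Lower bounds for DCP with the plug-in surrogate]
\label{prop:selected-lower}
Let $n=3$, $K\ge2$, and $\eta<1/6$, and take two actions with loss vectors $(0,2,0)$ and $(1,1,1)$.
Run DCP[$J$] from the initial history of Proposition~\ref{prop:dcp-sets}, with its masses supplied by any admissible controller.
Let $N=\lfloor T/\Gamma\rfloor$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.1em]
\item If the controller is deterministic, some sequence of predicted probabilities and labels gives $\|\Dsel_T\|_1\ge N/4$.
\item If the controller is randomized, an adversary that sees past rounds, but not the current masses, can force $\E\|\Dsel_T\|_1\ge\sqrt N/14$.
\end{enumerate}
\end{proposition}

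The mass update of \citet{wang2026dcp} is deterministic and admissible, so part (i) applies to it for every choice of its step size and clipping bound.
Their choices $\eta=0.05$, $\alpha=0.1$, and $\beta_k\in\{0.02,\ldots,0.30\}$ satisfy our conditions, with $\Gamma=63$.
Hence the boundedness seen in their figure cannot be extended to all streams by tuning or redesigning a deterministic update.

The order $\sqrt T$ in part (ii) is attainable, and both lower bounds disappear without monotonicity.

\begin{proposition}[Upper bounds at the selected levels]
\label{prop:selected-upper}
Let $n\ge2$ and $K\ge1$, and allow the sets and labels to depend on past rounds.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em,itemsep=0.1em]
\item Suppose that $k_t$ is a known function of the past, the current sets and side information, and $m_t$. Then a randomized admissible controller has $\E\|\Dsel_T\|_1\le\sqrt{3nT}$.
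\item There is a deterministic controller satisfying (S) and (N) such that $|\Dsel_t(y)|\le n/2$ for all $t$ and $y$, however the levels are selected. No smaller bound is possible.
\end{enumerate}
\end{proposition}

\section{Discussion}

We have determined how well out-of-set masses can be calibrated under the conditions that DCP imposes on them.
Monotonicity in the level is expensive.
It raises the optimal bound at fixed levels from $n/2$ to order $nK^2$, and it can make the worst-case discrepancy at the selected levels linear for every deterministic controller.
The robust interpretation of the action \eqref{eq:action} does not use monotonicity, so removing this condition is worth considering.

Our results are worst-case statements about calibration, and do not bound the decision loss.
The lower bounds allow the controller to use the predictor, while the controllers that match them ignore it.
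A natural next step is to attain these bounds while staying close to an accurate predictor.
The logarithmic factor just below the horizon $\Lambda^2$ also remains open.

\begin{thebibliography}{99}
\small

\bibitem[Ajtai et~al.(1998)]{ajtai1998}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts.
Fairness in scheduling. \emph{Journal of Algorithms}, 29:306--357, 1998.

\bibitem[Angelopoulos et~al.(2025)]{angelopoulos2025gradient}
A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani.
Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

\bibitem[B\'ar\'any(1979)]{barany1979}
I.~B\'ar\'any.
On a class of balancing games. \emph{Journal of Combinatorial Theory, Series A}, 26:115--126, 1979.

\bibitem[Blackwell(1956)]{blackwell1956}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

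\bibitem[Ding et~al.(2025)]{ding2025calibrated}
T.~Ding, I.~Gibbs, and R.~J. Tibshirani.
Calibrated multi-level quantile forecasting. arXiv preprint, 2025.

\bibitem[D\"umbgen et~al.(2010)]{dumbgen2010}
L.~D\"umbgen, S.~A. van de Geer, M.~C. Veraar, and J.~A. Wellner.
Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}, 117:138--160, 2010.

\bibitem[Fagin and Williams(1983)]{fagin1983}
R.~Fagin and J.~H. Williams.
A fair carpool scheduling algorithm. \emph{IBM Journal of Research and Development}, 27:133--139, 1983.

\bibitem[Fishelson and Mohri(2026)]{fishelson2026}
M.~Fishelson and M.~Mohri.
High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.

\bibitem[Foster and Vohra(1998)]{foster1998}
D.~P. Foster and R.~V. Vohra.
Asymptotic calibration. \emph{Biometrika}, 85:379--390, 1998.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021adaptive}
I.~Gibbs and E.~Cand\`es.
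Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.

\bibitem[Gui et~al.(2026)]{gui2026cost}
Y.~Gui, R.~F. Barber, and C.~Ma.
The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.

\bibitem[Hart(2022)]{hart2022}
S.~Hart.
Calibrated forecasts: The minimax proof. arXiv:2209.05863, 2022.

\bibitem[Kuszmaul and Narayanan(2022)]{kuszmaul2022}
W.~Kuszmaul and S.~Narayanan.
Optimal time-backlog tradeoffs for the variable-processor cup game. In \emph{ICALP}, 2022.

\bibitem[Kuszmaul and Westover(2021)]{kuszmaul2021}
W.~Kuszmaul and A.~Westover.
The variable-processor cup game. In \emph{ITCS}, 2021.

\bibitem[Littlestone(1988)]{littlestone1988}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Liu et~al.(2026)]{liu2026blackbox}
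T.~Liu, E.~Dobriban, and F.~Orabona.
A black-box reduction from regret to multi-level coverage. arXiv:2611.12059, 2026.

\bibitem[Moon(1963)]{moon1963}
J.~W. Moon.
An extension of Landau's theorem on tournaments. \emph{Pacific Journal of Mathematics}, 13:1343--1345, 1963.

\bibitem[Noarov et~al.(2025)]{noarov2025high}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie.
High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

\bibitem[Oakes(1985)]{oakes1985}
D.~Oakes.
Self-calibrating priors do not exist. \emph{Journal of the American Statistical Association}, 80:339, 1985.

\bibitem[Peng(2025)]{peng2025}
B.~Peng.
High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.

\bibitem[Spencer(1977)]{spencer1977}
J.~Spencer.
Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\bibitem[Wang et~al.(2026)]{wang2026dcp}
T.~Wang, T.~Zhou, and E.~Dobriban.
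Online conformal prediction methods for sequential loss minimization. arXiv:2611.38217, 2026.

\bibitem[Weinberger and Ordentlich(2002)]{weinberger2002}
M.~J. Weinberger and E.~Ordentlich.
On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48:1959--1976, 2002.

\end{thebibliography}

\appendix

\section{Additional theoretical results and proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:exact}(i)}
\label{app:algorithm}

We use the following theorem of \citet{moon1963}.
Let $A$ have $s$ elements, and put $f(i)=i\{s-(i+1)/2\}$.
A real vector $\sigma$ on $A$ has the form $\sigma(c)=\sum_{c'\in A\setminus\{c\}}\lambda(c,c')$, with $\lambda\ge0$ and $\lambda(c,c')+\lambda(c',c)=1$, if and only if its entries sum to $f(s)$ and any $i$ of them sum to at most $f(i)$.

\begin{proof}
The vector $\mu_t$ is a probability vector on $A_t$, so the masses are admissible.
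To see that the update is feasible, apply the theorem with $A=A_t$.
The vector $\sigma$ satisfies its conditions, and $\sigma-\mu_t+\1_{o_t}$ has the same sum.
It therefore suffices to show, for $1\le i\le s$, that the $i$ largest entries of $\sigma-\mu_t=\min\{\sigma,\tau\}$ sum to at most $f(i)-1$.

Let $p\ge1$ be the number of entries of $\sigma$ above $\tau$.
If $i\ge p$, the $i$ largest entries of $\sigma$ lose one unit in total and remain the largest, which gives the claim.
If $i<p$, the sum is $i\tau$.
The case $i=p$ gives $p\tau\le f(p)-1$, so
$$
i\tau\le f(i)-\frac{i(p-i)}2-\frac ip\le f(i)-1.
$$
For the last step, both subtracted terms equal $1/2$ when $p=2$, and $i(p-i)\ge2$ when $p\ge3$.

The update changes the total weight of an active cell $c$ by $\1_{o_t}(c)-\mu_t(c)$, and leaves the other totals unchanged.
By \eqref{eq:dynamics}, it preserves \eqref{eq:invariant}.
Thus $|x_t(c)|\le d/2$, and summing over $k$ cells gives $|D_t(k,y)|\le kd/2$.
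This argument also applies to a single label together with the null cell, where $d=1$.
\end{proof}

\subsection{The lower bound construction}
\label{app:ruler}

By symmetry, we may target label $1$.
Fix an integer $1\le L\le d$.
List the cells of labels $2,\ldots,n$ label by label, in increasing order of $j$ within each label.
Give the first $L-1$ cells the values $L-1,L-2,\ldots,1$, and give every other cell, including $\circ$ and the cells of label $1$, the value zero.
Call this vector $r$.
For $1\le i<L$, let $c_i$ be the cell with value $i$, and let $c_0=\circ$.

Within each label, $r$ is nonnegative, nonincreasing in $j$, and at most $L-1$.
It is nonzero on $\lceil(L-1)/K\rceil$ labels.
Summation by parts therefore gives
\begin{equation}
|\langle r,x_t\rangle|\le(L-1)\lceil(L-1)/K\rceil\,\|D_t\|.
\label{eq:ruler}
\end{equation}

To \emph{present} the pair $(j,1),c_i$ is to choose the sets so that the active cells are these two cells and $\circ$.
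The adversary can then make either member of the pair the outcome cell; if $c_i=\circ$, it does so by choosing $y_t=2$.
The available cells are the two cells, the later cells of the same labels, and $\circ$.

\begin{lemma}
\label{lem:lower}
Let $1\le k\le K$, $1\le L\le d$, and $w\in(0,1)$, and set $W=4kL+L^2/K$.
Let $J$ be a closed interval of length $wkL$.
For every deterministic admissible controller and every $T$, there is a stream on which either $D_t(k,1)\notin J$ for some $0\le t<T$, or
$$
\|D_T\|\ge\frac{(1-w)T}{2W}.
$$
\end{lemma}

\begin{proof}
Divide $J$ into consecutive closed intervals $J_0,\ldots,J_{kL-1}$ of length $w$.
Let $\psi$ be the convex piecewise linear function with $\psi(0)=0$ whose slope is $\xi$ on $J_\xi$, is $-1$ to the left of $J$, and is $kL$ to the right of $J$.
Outside $J_\xi$, the slope differs from $\xi$ by at least one.
Hence
\begin{equation}
\psi(z')\ge\psi(z)+\xi(z'-z)+\dist(z',J_\xi)
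\qquad\text{for }z\in J_\xi,\ z'\in\mathbb R.
\label{eq:psi}
\end{equation}
Write $z_t=D_t(k,1)$, and define
$$
\Phi_t=\langle r,x_t\rangle-L\sum_{j\le k}(j-1)\,x_t(j,1)+\psi(z_t).
$$
The sum over $j$ equals $(k-1)D_t(k,1)-\sum_{j<k}D_t(j,1)$, and $|\psi(z)|\le kL|z|$.
Together with \eqref{eq:ruler}, this gives $|\Phi_t|\le W\|D_t\|$.
Since $\Phi_0=0$, it suffices to increase $\Phi$ by $(1-w)/2$ in every round that starts with $z_{t-1}\in J$.

Suppose that $z_{t-1}\in J_\xi$, and write $\xi=(j-1)L+i$ with $1\le j\le k$ and $0\le i<L$.
The adversary presents the pair $(j,1),c_i$.
Let $u$ agree with $r$, except that $u(j',1)=\xi-(j'-1)L$ for $j'\le k$.
By \eqref{eq:dynamics} and \eqref{eq:psi},
$$
\Phi_t-\Phi_{t-1}\ge\langle u,\1_{o_t}-\mu_t\rangle+\dist(z_t,J_\xi).
$$
Both presented cells have $u=i$, and every available cell has $u\le i$.
Thus the inner product is nonnegative for either outcome, whatever masses the controller chooses.
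The two outcomes lead to values of $z_t$ that differ by one.
Since $J_\xi$ has length $w$, one of these values is at distance at least $(1-w)/2$ from it.
The adversary chooses that outcome.
\end{proof}

Taking $J$ centered at zero gives
\begin{equation}
R(T)\ge\min\Big\{\frac{wkL}2,\ \frac{(1-w)T}{2W}\Big\}.
\label{eq:master}
\end{equation}

\subsection{Proofs of Proposition~\ref{prop:exact}(ii)--(iii) and Corollary~\ref{cor:variants}}

\begin{proof}[Proof of Proposition~\ref{prop:exact}(ii)--(iii)]
If the values of $D_t(k,1)$ lie in an interval of length less than $kd$, they lie in a closed interval of length $wkd$ for some $w\in(0,1)$.
Lemma~\ref{lem:lower} with $L=d$ and $T\to\infty$ then shows that $\|D_T\|$ is unbounded.
This proves (ii).
For (iii), take $k=K$ and $L=d$ in \eqref{eq:master}, and let $T\to\infty$ and then $w\to1$.
Part (i) gives the matching upper bound.
\end{proof}

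\begin{proof}[Proof of Corollary~\ref{cor:variants}]
Without (M), a separate single-level copy of Algorithm~\ref{alg:main} at each level gives the bound $n/2$.
Conversely, on streams whose $K$ sets coincide, the masses at level $1$ form an admissible single-level controller, and Proposition~\ref{prop:exact} applies.

Without (N), a separate copy for each label gives the bound $K/2$.
For the converse, use Lemma~\ref{lem:lower} with $k=K$ and $L=1$.
In that case $i=0$, so the inequality $\langle u,\mu_t\rangle\le0$ uses only (S) and (M).
Without (S), the choice $m_t=Z_{t-1}$, with $Z_0=0$, gives $D_t=Z_t$.

For delays, we use the reduction of \citet{weinberger2002}.
Interleaving $\kappa+1$ copies of a controller gives the upper bound.
For the lower bound, repeat the sets and label of each round $\kappa+1$ times.
A delayed controller sees no label from the current block while that block lasts.
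Its average masses over each block therefore define an admissible controller without delay.
At the end of each block, the delayed discrepancy is $\kappa+1$ times that of this controller.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

{\bf The lower bound in \eqref{eq:finite}.}
Let $B=\min\{\sqrt T,KT^{1/3},Kd\}\ge1$.
If $B<K$, take $k=\lfloor B\rfloor$ and $L=1$.
Otherwise, take $k=K$ and $L=\lfloor B/K\rfloor\le d$.
In both cases $B/2\le kL\le B$.
In the first case $W\le5B$, and in the second $W\le4B+B^2/K^3$.
Since $B^2\le T$ and $B^3\le K^3T$, both bounds are at most $5T/B$.
With $w=1/2$, \eqref{eq:master} gives $R(T)\ge\min\{B/8,B/20\}$.

\medskip
{\bf The square-root upper bound.}
The bound $R(T)\le T$ is immediate, and $R(T)\le Kd/2$ is Proposition~\ref{prop:exact}.
Let $p=2+2\ln K$ and $\Phi(D)=\sum_y\|D(\cdot,y)\|_p^2$.
For $p\ge2$, the function $\phi=\|\cdot\|_p^2$ satisfies
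$$
\phi(v+v')\le\phi(v)+\langle\nabla\phi(v),v'\rangle+(p-1)\phi(v')
$$
\citep{dumbgen2010}.
Let $V_{(j,y)}$ be the array with ones at the entries $(k,y)$ with $k\ge j$ and zeros elsewhere, and let $V_\circ=0$.
Choose $c\in A_t$ maximizing $\langle\nabla\Phi(D_{t-1}),V_c\rangle$, and output $m_t=V_c$.

Since $Z_t=V_{o_t}$ and $o_t\in A_t$, the first-order change in $\Phi$ is nonpositive.
At most two labels change, so the remainder is at most $2(p-1)K^{2/p}\le2e(p-1)$.
Thus, for $t\le T$,
$$
\|D_t\|^2\le\Phi(D_t)\le2e(1+2\ln K)T\le16T\ln(eK).
$$

\medskip
{\bf The cube-root upper bound.}
Let $\tau\ge0$ be the smallest nonnegative number with
$$
\sum_{c\in A_t\setminus\{\circ\}}[x_{t-1}(c)-\tau]_+\le1.
$$
Set $\mu_t(c)=[x_{t-1}(c)-\tau]_+$ on the non-null active cells, and put the remaining mass on $\circ$.
Then $x_t\ge0$ at all times.
If $\tau>0$, the non-null cells receive total mass one.

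Subtracting $\mu_t$ lowers $\|x\|_2^2$ by at least $2\tau$, and leaves every active cell at height at most $\tau$.
Adding $\1_{o_t}$ then raises $\|x\|_2^2$ by at most $2\tau+1$.
Hence $\|x_t\|_2^2\le t$.

Pad $x_t$ with zeros, and write $x_t^{(1)}\ge x_t^{(2)}\ge\cdots$ for its ordered entries.
Let $S_i(t)$ be the sum of the first $i$ of them, and let $S_i^*=\max_{t\le T}S_i(t)$, with $S_0^*=0$.
We claim that
\begin{equation}
S_{i+1}^*+S_{i-1}^*\ge2S_i^*-1\qquad\text{for }i\ge1.
\label{eq:records}
\end{equation}
This is clear if $S_i^*=0$.
Otherwise, let $t$ be the first time at which $S_i(t)=S_i^*$, and let $I$ index the $i$ largest entries of $x_t$.
The sum over $I$ increased at round $t$, so $o_t\in I$ and $\mu_t(I)<1$.
In particular, $x_t^{(i)}\le x_t(o_t)\le\tau+1$.
If $\tau>0$, some non-null cell outside $I$ received mass and now has height $\tau$, so $x_t^{(i+1)}\ge\tau$.
The same inequality is trivial if $\tau=0$.
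Thus $x_t^{(i+1)}\ge x_t^{(i)}-1$, which gives \eqref{eq:records}.

Let $B=S_1^*$, and suppose that $B>0$.
By \eqref{eq:records} and the Cauchy--Schwarz inequality,
$$
iB-i(i-1)/2\le S_i^*\le\sqrt{iT}.
$$
Taking $i=\lceil B\rceil$ gives $iB/2\le\sqrt{iT}$, and so $B^3\le4T$.
Therefore $\|D_t\|\le K(4T)^{1/3}\le2KT^{1/3}$ for $t\le T$.

\medskip
{\bf The logarithmic factor.}
We combine the construction of Appendix~\ref{app:ruler} with a binary search over levels, as in lower bounds for learning thresholds \citep{littlestone1988}.

\begin{lemma}
\label{lem:search}
Let $\nu\ge1$ and $h_0\ge4$ be integers with $2^\nu h_0\le K$.
Let $L=\min\{d,h_0K\}$, and suppose that $2\le M\le h_0L/512$.
Then $R(T)\ge3\nu M/40$ for every $T\ge129\nu M^2$.
\end{lemma}

\begin{proof}
Let $g=1/(h_0L)$.
For an interval $I$ of levels, define the following linear function of the current state:
$$
G_I=g\langle r,x\rangle-\frac12D(K,1)+\frac1{|I|}\sum_{k\in I}D(k,1).
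$$
By \eqref{eq:ruler} and $L\le h_0K$, we have $|G_I|\le\frac52\|D\|$.
Start with $I=\{1,\ldots,2^\nu h_0\}$, for which $G_I=0$.
We describe a phase of at most $\lceil128M^2\rceil\le129M^2$ rounds that replaces $I$ by one of its halves and raises $G_I$ by at least $3M/16$.
Running $\nu$ phases proves the lemma.

Let $I_0$ and $I_1$ be the lower and upper halves of $I$, each of size $h\ge h_0$.
Set
$$
z=G_{I_1}-G_{I_0},
\qquad
\Psi=G_I+\frac{z^2}{4M}.
$$
The phase stops as soon as $|z|>M$, or after $\lceil128M^2\rceil$ rounds.

Consider a round that starts with $|z|\le M$.
Let $f_0(j)$ and $f_1(j)$ be the fractions of the levels in $I_0$ and $I_1$ that are at least $j$.
The coefficient of $x(j,1)$ in $z$ is $f_1(j)-f_0(j)\in[0,1]$, and the other coefficients vanish.
Thus $z$ changes by at most one in each round.
The gradient $u$ of $\Psi$ with respect to $x$ equals $gr$ outside label $1$, and
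$$
u(j,1)=-\frac12+(1-p)f_0(j)+pf_1(j),
\qquad
p=\frac12+\frac z{2M}\in[0,1].
$$
This is nonincreasing in $j$, with steps at most $1/h$.
It equals $1/2$ at $j=\min I$, and it is negative at $j=\max I$.
Let $j$ be the last level with $u(j,1)\ge0$, so that $u(j,1)<1/h\le Lg$.

We check that $f_1(j)-f_0(j)\ge1/4$.
If $j\in I_1$, then $f_0(j)=0$ and $pf_1(j)\ge1/2$.
If $j\in I_0$, then $f_1(j)=f_1(j+1)=1$.
The inequality $u(j+1,1)<0$ then gives $f_0(j+1)<1/2$, so $f_0(j)<1/2+1/h\le3/4$.

The adversary presents the pair $(j,1),c_i$ with $i=\lfloor u(j,1)/g\rfloor<L$.
Every available cell has $u\le u(j,1)$, and both presented cells have $u\ge u(j,1)-g$.
Thus $\langle u,\1_{o_t}-\mu_t\rangle\ge-g$ for either outcome.
The two resulting values of $z$ differ by at least $1/4$, so the adversary can move $z$ by at least $1/8$.
Since $\Psi$ is quadratic, it then increases by at least
$$
-g+\frac1{256M}\ge\frac1{512M}.
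$$

At the end of the phase, keep the half with the larger value of $G$.
This value is
$$
G_I+\frac{|z|}2=\Psi+\frac{|z|(2M-|z|)}{4M}.
$$
If no round was played, the first expression shows a gain of at least $M/2$.
Otherwise, we use that $\Psi$ started at a value at least $G_I$ and never decreased.
If the phase ended with $M<|z|\le M+1\le3M/2$, the last fraction is at least $3M/16$.
If it ended with $|z|\le M$, that fraction is nonnegative and $\Psi$ increased by at least $M/4$.
\end{proof}

We now prove \eqref{eq:log}.
Since $T\le\Lambda^2$, \eqref{eq:finite} gives $R(T)\ge\sqrt T/20$.
This suffices if $T<516$, or if $K$ is below a constant depending on $\epsilon$.
Otherwise, take
$$
\nu=\min\{\lfloor(\epsilon/8)\log_2K\rfloor,\lfloor T/516\rfloor\}\ge1,
\qquad
h_0=\lfloor2^{-\nu}K\rfloor,
\qquad
M=\sqrt{\frac T{129\nu}}\ge2.
$$
Then $h_0\ge K^{1-\epsilon/8}/2\ge4$, and
$$
h_0L=\min\{h_0d,h_0^2K\}\ge K^{-\epsilon/4}\Lambda/4.
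$$
Since $\Lambda\ge K^2$, we also have $M\le\Lambda^{1-\epsilon/2}\le K^{-\epsilon}\Lambda$.
Thus $M\le h_0L/512$ for large $K$.
Lemma~\ref{lem:search} gives $R(T)\ge\frac3{40}\sqrt{\nu T/129}$, which proves \eqref{eq:log}.\qed

\subsection{Proof of Proposition~\ref{prop:dcp-sets}}

We use label $n$ to steer the quantiles and the offset, in rounds that give the controller no access to the other labels.

\begin{lemma}
\label{lem:embedding}
Let $n\ge3$ and $\eta<1/(2n)$.
There are an initial history and a way of choosing predicted probabilities and labels such that, whichever levels are selected, every round is of one of two types.
\begin{enumerate}[label=(\alph*),leftmargin=2.4em,itemsep=0.1em]
\item In a \emph{filler round}, the labels $1,\ldots,n-1$ lie in all $K$ sets.
\item In a \emph{test round}, $b_t\ge0$, label $n$ lies in all $K$ sets, and $\widehat p_t(y)<1/n$ for $y<n$. The adversary may prescribe $\theta_t(y)$ for every $y<n$, and then choose any $y_t<n$.
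\end{enumerate}
The $i$-th test round occurs by time $i\Gamma$, and after any test round the adversary may instead continue with filler rounds only.
\end{lemma}

\begin{proof}
Let $\zeta=(1/n-2\eta)/2>0$, and let $P$ be the open interval $(\eta+\zeta,\eta+2\zeta)$.
We record the history through the probabilities $\widehat p_s(y_s)$ rather than the scores.
Let $\pi_t(k)$ be its $(\lfloor\beta_k|H|\rfloor+1)$-th smallest entry.
Then $y\in C_t(k)$ exactly when
$$
\widehat p_t(y)\ge\gamma_t(k):=\pi_t(k)-b_t.
$$
Initialize the history with distinct points of $P$, sufficiently many that $|H|(\beta_{k+1}-\beta_k)\ge1$ for all $k<K$.
We maintain three properties: the entries are distinct, fewer than $\varrho|H|$ of them lie outside $P$, and $-\eta<b_t<\zeta+2\eta$.
The first two imply that $\pi_t(1)<\cdots<\pi_t(K)$ all lie in $P$.
The third then gives $\gamma_t(K)<2\eta+2\zeta=1/n$.

In a filler round, give label $n$ a probability $p\in P$ smaller than every history entry in $P$.
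Divide the rest equally among the other labels, and take $y_t=n$.
The other labels have probability above $1/n$, so they lie in all the sets.
If $b_t\le0$, every set misses, and the offset rises by $\eta(1-\alpha)$.
If $b_t\ge\zeta$, every set covers, and the offset falls by $\eta\alpha$.
If $0<b_t<\zeta$, the next offset lies in $(-\eta,\zeta+\eta)$.
Thus a filler round preserves all three properties.

Before each test round, play $\lceil1/\varrho\rceil$ filler rounds, and then continue with filler rounds until $0\le b_t<\zeta+\eta$.
The second stage takes at most $\lceil1/\alpha\rceil+\lceil1/(1-\alpha)\rceil$ rounds, which gives the bound $i\Gamma$.
At this point,
$$
0=:\gamma_t(0)<\gamma_t(1)<\cdots<\gamma_t(K)<1/n.
$$
To obtain $\theta_t(y)=j\le K$ for a label $y<n$, choose $\widehat p_t(y)\in(\gamma_t(j-1),\gamma_t(j))$.
To obtain $\theta_t(y)=\infty$, choose $\widehat p_t(y)\in(\gamma_t(K),1/n)$.
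In both cases, avoid the entries of the history.
Label $n$ receives the remaining probability, which exceeds $1/n$.

After the test round, the offset is still in $(-\eta,\zeta+2\eta)$, and the entries are still distinct.
Only test rounds can add entries outside $P$, and their number is at most $|H|/(\lceil1/\varrho\rceil+1)<\varrho|H|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dcp-sets}]
By (S), filler rounds leave $D_t(k,y)$ unchanged for $y<n$.
Fix a deterministic way of making the choices in Lemma~\ref{lem:embedding}.
The masses produced in the test rounds then define a deterministic admissible controller for arbitrary nested sets on $n-1$ labels.
There are finitely many sequences of such sets and labels of length $N=\lfloor T/\Gamma\rfloor$.
By the definition of $R_{n-1}$, one of them forces discrepancy at least $R_{n-1}(N)$.
Its $N$ test rounds are completed by time $T$.
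\end{proof}

\subsection{Proofs of Propositions~\ref{prop:selected-lower} and~\ref{prop:selected-upper}}

\begin{proof}[Proof of Proposition~\ref{prop:selected-lower}]
Use Lemma~\ref{lem:embedding} with $N$ test rounds, followed by filler rounds up to time $T$.
In each test round, prescribe $\theta_t(1)=1$ and $\theta_t(2)=2$.
Thus $C_t(1)=\{2,3\}$, and $C_t(k)=\{3\}$ for $k\ge2$.
Let $a_0$ and $a_1$ be the actions with losses $(0,2,0)$ and $(1,1,1)$.

The objective \eqref{eq:action} of $a_1$ is one at every level.
That of $a_0$ is two at level $1$, and $2m_t(k,2)$ at a level $k\ge2$.
The plug-in loss prefers $a_0$, since $2\widehat p_t(2)<1$.
Consider
$$
F_t=\Dsel_t(1)+2\Dsel_t(2),
$$
which does not change in filler rounds.
In a test round, there are two cases.
\begin{itemize}[leftmargin=1.8em,itemsep=0.15em]
\item Some level has action $a_0$. Then DCP[$J$] selects such a level $k$, so $k\ge2$ and $m_t(k,2)\le1/2$. By (N), $v=m_t(k,1)+2m_t(k,2)\le3/2$. The labels $1$ and $2$ change $F$ by $1-v$ and $2-v$, respectively.
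\item Every level has action $a_1$. Then all levels tie, and level $1$ is selected because $b_t\ge0$. Also $m_t(2,2)\ge1/2$. By (M) and (N), $v=m_t(1,1)\le m_t(2,1)\le1/2$. The labels $1$ and $2$ change $F$ by $1-v$ and $-v$, respectively.
\end{itemize}
In both cases, the two possible increments differ by one and have a nonnegative average.
Against a deterministic controller, choose the larger increment, which is at least $1/2$.
Then $\|\Dsel_T\|_1\ge F_T/2\ge N/4$, proving (i).

For (ii), draw each test label uniformly from $\{1,2\}$, independently of the past and the current masses.
Then $F_T=U+S/2$, where $U\ge0$ is the sum of the averages and $S$ is a sum of $N$ independent fair signs.
We have both $\E|F_T|\ge\E U$ and $\E|F_T|\ge\E|S|/2-\E U$, so $\E|F_T|\ge\E|S|/4$.
Since $\E S^2=N$ and $\E S^4\le3N^2$, H\"older's inequality gives $\E|S|\ge\sqrt{N/3}$.
Therefore $\E\|\Dsel_T\|_1\ge\sqrt{N/3}/8\ge\sqrt N/14$.
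\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selected-upper}]
For (i), let $\mathcal Q$ be a finite set of distributions on $\Y$ that approximates every distribution within $1/(2T)$ in $\ell_1$.
For $q\in\mathcal Q$, the masses $q(y)\1\{y\notin C_t(k)\}$ are admissible, and they determine a selected level $k(q)$.
If label $y$ occurs, the increment $\delta(q,y)$ of $\Dsel$ is the restriction of $\1_y-q$ to the complement of $C_t(k(q))$.

For any distribution $p$ on $\Y$, a nearest $q\in\mathcal Q$ satisfies
$$
\sum_yp(y)\langle\Dsel_{t-1},\delta(q,y)\rangle\le\|\Dsel_{t-1}\|_\infty\|p-q\|_1\le\tfrac12.
$$
By the minimax theorem, there is a distribution on $\mathcal Q$ under which the mean of $\langle\Dsel_{t-1},\delta(q,y)\rangle$ is at most $1/2$ for every $y$.
Draw $q$ from this distribution.
Since $\|\delta(q,y)\|_2^2\le2$, we obtain $\E\|\Dsel_T\|_2^2\le3T$, and hence $\E\|\Dsel_T\|_1\le\sqrt{3nT}$.

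For (ii), maintain one single-level copy of Algorithm~\ref{alg:main}.
For each $k$, report the masses that this copy would output for the set $C_t(k)$.
After observing $k_t$ and $y_t$, update the copy using only $C_t(k_t)$ and its masses.
The selected sets and masses form a run of Algorithm~\ref{alg:main} with $K=1$, so $|\Dsel_t(y)|\le n/2$.
For optimality, take all $K$ sets equal, always select level $1$, and apply Proposition~\ref{prop:exact} with $K=1$.
\end{proof}

\end{document}
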